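# Frequency Bias in Neural Network Training with Nonuniform Data up to the Sampling Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Yang, and Townsend showed that a wide two-layer ReLU network trained with a quadrature-weighted loss learns each frequency of the target at an explicit rate, even from nonuniform data, up to a quadrature error. We find the exact order of this error. On $\mathbb S^{d-1}$, for bandlimit $L$ and a rule of degree $N$, we lower their bound from $\mathcal O(L^{d+3}/N)$ to $\mathcal O((L/N)^d)$, and we show that no choice of $\mathcal O(N^{d-1})$ nodes and weights does better. We also characterize the weighted data sets for which their formula holds. Finally, we determine the worst-case error for every frequency-weighted loss whose cutoff is at most $N/2$. For Sobolev losses, the exponent can fall from $d$ to $d/2$, and it is smallest for the loss that cancels the frequency bias.

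## 1 Introduction

Neural networks (NNs) trained by gradient descent tend to fit the slowly varying part of a target before its oscillatory part (Rahaman et al., 2019). The neural tangent kernel (NTK) of Jacot et al. (2018) explains this for uniform data on a sphere, where its eigenfunctions are spherical harmonics and its eigenvalues $\mu_\ell$ decay with the degree $\ell$ (Arora et al., 2019; Basri et al., 2019; Cao et al., 2021). For nonuniform data, Basri et al. (2020) treated piecewise constant densities on the circle, and Velikanov & Yarotsky (2021) derived asymptotics of the population loss for smooth densities.

Yu, Yang, and Townsend (2023), henceforth YYT, handle a finite nonuniform data set by weighting the loss with a quadrature rule:

$$
\widetilde\Phi=\frac12\sum_{i=1}^n c_i\,|g(x_i)-\mathcal N(x_i)|^2\approx\frac12\int_{\mathbb S^{d-1}}|g-\mathcal N|^2dx. \tag{1}
$$

Let $g=g_0+\dots+g_L$ be the harmonic expansion of the target. Their Theorem 2 states that the training error after $k$ steps of size $\eta$ satisfies

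$$
\|\mathbf y-\mathbf u(k)\|_c\approx\Big(\sum_{\ell=0}^L(1-2\eta\mu_\ell)^{2k}\|g_\ell\|_{L^2}^2\Big)^{1/2}. \tag{2}
$$

Suppose that the rule integrates each polynomial $h$ of degree at most $N$ to within $\gamma\|h\|_\infty$. The bound in their Theorem 3 for the main error term in (2) is then of order

$$
\big(L^{d+3}/N+L^{d+2}\gamma\big)\max_\ell\|g_\ell\|_\infty. \tag{3}
$$

An exact rule of degree $N$ needs on the order of $N^{d-1}$ nodes. Thus the prefactor in (3) is small only when $n\gg L^{(d+3)(d-1)}$, although the target has just $\mathcal O(L^{d-1})$ degrees of freedom. YYT also tune the rates in (2) with a Sobolev loss. They leave the size of the resulting quadrature errors as a question for future work.

Related work addresses other quantities. Bowman & Montúfar (2022) compare training with the NTK dynamics of the data distribution. Geifman et al. (2024) modify the rates along eigenvectors of the kernel matrix. Wang & Gu (2026) give sufficient conditions for the order in which a linear model learns frequencies. Closest to our setting, Lin (2024) analyzes quadrature-weighted spectral filters on spheres, including kernel gradient descent, and obtains optimal rates for approximating the target. Our concern is the distance between the discrete and continuous trajectories, uniformly in time.

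**Contributions.**

(1) We replace (3) by $\big((L/N)^d+L^{d-1}\gamma\big)\|g\|_{L^2}$. We also prove that every positive rule with $n$ nodes has worst-case error at least a constant times $\min(1,L^dn^{-d/(d-1)})$ (Theorem 2). Hence $n\gg L^{d-1}$ points are necessary for (2), and they suffice with a suitable rule.

(2) We show that (2) holds asymptotically if and only if the weights are equidistributed at scale $1/L$ (Theorem 3). For random data with importance weights, the exact threshold is $n\gg L^{d-1}\log L$ (Corollary 2).

(3) For exact rules, we answer the question of YYT on Sobolev losses. Theorem 4 gives matching upper and lower bounds for arbitrary frequency weights, and Corollary 3 gives the exponent for every $s\in\mathbb R$.

## 2 Preliminaries and notation

Fix $d\ge2$. Constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. We write $A_d$ for the area of $\mathbb S^{d-1}$, $\|\cdot\|$ for the $L^2(dx)$ norm, and $B(x,r)$ for the closed cap of geodesic radius $r$. The $Y_{\ell,p}$ are real orthonormal spherical harmonics, $f_\ell$ is the degree-$\ell$ component of $f$, and $\Pi_L$ is the space of polynomials of degree at most $L$.

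The network is that of YYT:

$$
\mathcal N(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\mathrm{ReLU}(w_r^\top x+b_r).
$$

Initially $w_r\sim N(0,\kappa^2I)$, $b_r=0$, and the $a_r$ are uniform signs, all independent. Gradient descent with step size $\eta>0$ updates $(w_r,b_r)$ to minimize $\frac12\|\mathbf y-\mathbf u\|_{\mathbf P}^2$. Here $y_i=g(x_i)$, $u_i=\mathcal N(x_i)$, and $\|\boldsymbol\xi\|_{\mathbf P}^2=\boldsymbol\xi^\top\mathbf P\boldsymbol\xi$. The network and its outputs after $k$ steps are $\mathcal N_k$ and $\mathbf u(k)$.

The NTK and its matrix are

$$
K(x,y)=\frac{(x^\top y+1)(\pi-\arccos x^\top y)}{4\pi}\in[0,\tfrac12],\qquad H^\infty_{ij}=K(x_i,x_j).
$$

The integral operator $\mathcal L$ with kernel $K$ satisfies $\mathcal LY_{\ell,p}=\mu_\ell Y_{\ell,p}$ with

$$
\mu_\ell\asymp(1+\ell)^{-d} \tag{4}
$$

(Basri et al., 2019; see also Appendix A). The reproducing kernel Hilbert space $\mathcal H_K$ has norm $\|f\|_K^2=\sum_\ell\|f_\ell\|^2/\mu_\ell$.

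A *rule* consists of nodes $x_1,\dots,x_n$ and weights $c_i>0$ with $\sum_ic_i=A_d$. We set

$$
\nu=\sum_ic_i\delta_{x_i},\qquad \|f\|_c^2=\int|f|^2d\nu,\qquad E_c(f)=\int f\,dx-\int f\,d\nu.
$$

The rule has *degree* $N$ if $E_c$ vanishes on $\Pi_N$. For each $N\ge1$, there is a rule of degree $N$ with at most $\dim\Pi_N\lesssim N^{d-1}$ nodes (Tchakaloff, 1957).

## 3 Neural network training with a semidefinite loss function

We first reduce training to the linear iteration

$$
\mathbf z(k)=(\mathbf I-2\eta\mathbf H^\infty\mathbf P)^k\mathbf y.
$$

Theorem 1 of YYT does this for positive definite $\mathbf P$. A Sobolev loss with a moderate cutoff has a singular $\mathbf P$, so we need the following variant. It follows by the usual sign-flip argument (Du et al., 2019; Su & Yang, 2019), and we include it for completeness.

**Theorem 1.** *Let $\mathbf P\ne0$ be symmetric positive semidefinite with $2\eta\lambda_{\max}(\mathbf H^\infty\mathbf P)\le1$. Given $\epsilon,\delta\in(0,1)$ and $T\in\mathbb N$, put*

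$$
M=\max_{\|\boldsymbol\xi\|_\infty\le1}\|\boldsymbol\xi\|_{\mathbf P}^2,\qquad S=2\eta\sum_{k<T}\big(\|\mathbf z(k)\|_{\mathbf P}+\epsilon\big).
$$

*Suppose that*

$$
0<\kappa\le\epsilon\sqrt{\frac{\delta}{8dM}},\qquad m\ge C\Big(\frac{M^3S^4}{\kappa^2\epsilon^2}+\frac{M^2S^2\log(2/\delta)}{\epsilon^2}\Big).
$$

*Then, with probability at least $1-\delta$, we have $\|\mathbf y-\mathbf u(k)-\mathbf z(k)\|_{\mathbf P}\le\epsilon$ for all $0\le k\le T$.*

We always have $S\le2\eta T(\|\mathbf y\|_{\mathbf P}+\epsilon)$, and $M=A_d$ for the loss (1). For that loss, the width therefore depends neither on $n$ nor on the smallest eigenvalue of $\mathbf H^\infty\mathbf P$. Since $\epsilon$ is arbitrary, both the upper and the lower bounds below transfer to sufficiently wide networks. All proofs are in the supplementary material.

## 4 Frequency bias with an $L^2$-based loss function

Throughout this section, $\mathbf P=\operatorname{diag}(c_1,\dots,c_n)$ and $\eta\le1/(2A_d)$. This includes every positive step size allowed by YYT. Define $\mathcal L_cf=\sum_ic_if(x_i)K(\cdot,x_i)$. For $g\in\Pi_L$ with $L\ge1$, put

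$$
z_k=(I-2\eta\mathcal L_c)^kg,\qquad v_k=\sum_{\ell=0}^L(1-2\eta\mu_\ell)^kg_\ell.
$$

The values of $z_k$ at the nodes form $\mathbf z(k)$, and $\|v_k\|$ is the right-hand side of (2). The worst-case error in (2) at infinite width is thus

$$
\mathcal E_L=\sup_{k\ge0}\ \sup_{g\in\Pi_L,\ \|g\|=1}\big|\,\|z_k\|_c-\|v_k\|\,\big|.
$$

### 4.1 The optimal error in the frequency-based formula

Let $\|f\|_{(L)}^2=\|f\|^2+L^{-d}\|f\|_K^2$. For an integer $N\ge2L$, we measure the accuracy of an arbitrary rule by

$$
\Delta_{L,N}=\sup_{0\ne h\in\Pi_{\lfloor N/2\rfloor}}\frac{|E_c(h^2)|}{\|h\|_{(L)}^2}.
$$

This is a finite-dimensional version of a regularized operator difference used by Lin (2024). It vanishes for rules of degree $N$. Under the hypothesis behind (3), Lemma 2 below gives $\Delta_{L,N}\lesssim L^{d-1}\gamma$.

**Theorem 2.** *The following hold for every rule.*

*(a) For all $N\ge2L$, $g\in\Pi_L$, and $k\ge0$,*

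$$
\|z_k-v_k\|_c+\big|\,\|z_k\|_c-\|v_k\|\,\big|\le C\Big(\Big(\frac LN\Big)^d+\Delta_{L,N}\Big)\|g\|.
$$

*(b) If the rule has $n$ nodes, then $\mathcal E_L\ge c\min\big(1,\,L^dn^{-d/(d-1)}\big)$.*

Under the assumptions of Theorem 1, part (a) shows that, with probability at least $1-\delta$ and for all $k\le T$,

$$
\Big|\,\|\mathbf y-\mathbf u(k)\|_c-\Big(\sum_{\ell=0}^L(1-2\eta\mu_\ell)^{2k}\|g_\ell\|^2\Big)^{1/2}\Big|\le C\Big(\Big(\frac LN\Big)^d+\Delta_{L,N}\Big)\|g\|+\epsilon.
$$

Since $\|g\|\lesssim\sqrt L\max_\ell\|g_\ell\|_\infty$, this improves both terms of (3).

To prove (a), we write the $k$th iterate as an integral of resolvents, which treats all frequencies and all times together. We then estimate the low and high frequencies of the error separately. This doubles the exponent $d/2$ that an energy estimate would give, much as in kernel interpolation (Schaback, 1999).

**Corollary 1.** *(a) For $1\le L\le cn^{1/(d-1)}$, the infimum of $\mathcal E_L$ over all rules with at most $n$ nodes is of exact order $L^dn^{-d/(d-1)}$.*

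*(b) Suppose that the rule has degree $N\ge2L$ and the assumptions of Theorem 1 hold. Then the formula also describes the test error: with probability at least $1-2\delta$,*

$$
\|g-\mathcal N_k-v_k\|\lesssim(L/N)^d\|g\|+(1+\eta T)\epsilon,\qquad 0\le k\le T.
$$

The nodes may cluster arbitrarily. If every point of the sphere is within a sufficiently small distance $h$ of a node, then some subset of the nodes carries a rule of degree at least $c/h$ (Mhaskar et al., 2001). For $L\le c/(2h)$, the error is then $\mathcal O((Lh)^d)$.

### 4.2 Characterizing the valid quadrature rules

The bound of Theorem 2(a) detects every case in which (2) is asymptotically correct.

**Theorem 3.** *Consider a sequence of rules, step sizes, and bandlimits with $L\to\infty$. The following are equivalent.*

*(a) $\mathcal E_L\to0$.*

*(b) For every fixed $0<\theta\le1/4$,*

$$
\sup_x\Big|\frac{\nu(B(x,\theta/L))}{|B(x,\theta/L)|}-1\Big|\to0.
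$$

*(c) $\inf_{N\ge2L}\big((L/N)^d+\Delta_{L,N}\big)\to0$.*

This settles the sample size needed by the importance weights that YYT suggest for random data.

**Corollary 2.** *Let the $x_i$ be iid with a fixed density $p$ that is bounded above and away from zero, and let $c_i$ be proportional to $1/p(x_i)$. As $L\to\infty$, we have $\mathcal E_L\to0$ in probability if and only if $n/(L^{d-1}\log L)\to\infty$.*

## 5 Frequency bias with a Sobolev-norm loss function

Fix a cutoff $\Lambda\ge L\ge1$ and positive numbers $\omega_0,\dots,\omega_\Lambda$. Define $\mathbf P$ by

$$
\|\boldsymbol\xi\|_{\mathbf P}^2=\sum_{\ell=0}^{\Lambda}\sum_p\omega_\ell\Big(\sum_{i=1}^nc_iY_{\ell,p}(x_i)\xi_i\Big)^2.
$$

The choice $\omega_\ell=(1+\ell)^{2s}$ is the $H^s$ loss of YYT. Their Theorem 4 predicts the rate $\rho_\ell=\omega_\ell\mu_\ell$ for frequency $\ell$, up to quadrature errors that they do not estimate. Assume $2\eta\lambda_{\max}(\mathbf H^\infty\mathbf P)\le1$, let $\mathbf y^\ell=(g_\ell(x_i))_i$, and define

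$$
\mathcal E^\omega=\sup_{k\ge0}\ \sup_{0\neq g\in\Pi_L}\frac{\big\|\mathbf z(k)-\sum_{\ell}(1-2\eta\rho_\ell)^k\mathbf y^\ell\big\|_{\mathbf P}}{\big(\sum_\ell\omega_\ell\|g_\ell\|^2\big)^{1/2}},\qquad
\Xi=\max_{j\le\Lambda,\ \ell\le L}\frac{\sqrt{\omega_j\omega_\ell}}{\rho_j+\rho_\ell}.
$$

**Theorem 4.** *(a) Every rule of degree $N\ge2\Lambda$ satisfies $\mathcal E^\omega\le C\,\Xi N^{-d}$.*

*(b) For every $N\ge\Lambda$, some rule of degree $N$ with at most $CN^{d-1}$ nodes satisfies $\mathcal E^\omega\ge c\,\Xi N^{-d}$ for all allowed step sizes.*

*(c) Every rule of degree $N\ge\Lambda+L$ satisfies $\mathcal E^\omega\le C(L/N)^{d/2}$. For the $H^s$ loss with $s\le d/2$, it also satisfies the bound in (a), with a constant depending on $d$ and $s$.*

Apart from the last one, the constants do not depend on $\omega$. We include (c) because YYT assume that $\mathbf P$ is positive definite, which forces $\Lambda\ge\lfloor N/2\rfloor$.

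**Corollary 3.** *For the $H^s$ loss and $L\le\Lambda\le N/2$, the supremum of $\mathcal E^\omega$ over all rules of degree $N$ is, up to constants depending on $d$ and $s$,*

$$
(L/N)^d\,(\Lambda/L)^{\max(0,\,\min(s,\,d-s))}.
$$

*In particular, for $\Lambda=\lfloor N/2\rfloor$ it is the following power of $L/N$.*

| Range of $s$ | $s\le0$ | $0\le s\le d/2$ | $d/2\le s\le d$ | $s\ge d$ |
|---|---|---|---|---|
| Exponent | $d$ | $d-s$ | $s$ | $d$ |

The condition $N\ge\Lambda+L$ in (c) cannot be relaxed. Take $n$ equally spaced and equally weighted nodes on the circle, so that $N=n-1$, and let $L<n/2$ and $\Lambda=n-L$. The frequencies $L$ and $L-n$ coincide on the nodes. Hence $\mathbf y^L$ is an eigenvector of $\mathbf H^\infty\mathbf P$ with eigenvalue at least $(\omega_L+\omega_{n-L})\mu_L$. For $s\ge0$, this is at least twice the predicted rate.

## 6 Discussion

With a suitable rule, formula (2) is valid for $L=o(n^{1/(d-1)})$, and no rule extends this range. With a Sobolev loss, nonuniform nodes couple the frequencies of the target to all frequencies below the cutoff. The coupling is most harmful at $s=d/2$, where all rates $\rho_\ell$ are comparable. Corollary 3 also gives a remedy: a cutoff $\Lambda\asymp L$ restores the exponent $d$ for every $s$.

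We do not optimize the width or the dependence of constants on $d$. For Sobolev losses, we do not treat inexact rules. We also leave open the sharp exponent when $s>d/2$ and $N/2<\Lambda\le N-L$.

# Supplementary Material

Appendix A collects four auxiliary estimates. Appendices B, C, and D prove the results of Sections 3, 4, and 5. Throughout, $\tau=2\eta$, and function spaces are complexified when needed.

## A Auxiliary estimates

We use the following standard facts (Dai & Xu, 2013). The sum $\sum_pY_{\ell,p}(x)^2$ is independent of $x$ and is $\asymp(1+\ell)^{d-2}$. For $h\in\Pi_q$, $q\ge1$, and $i\le d$, Bernstein's inequality $\|\nabla^ih\|\lesssim q^i\|h\|$ holds in $L^2$ and in $L^\infty$, and $\|\nabla h\|_\infty\le q\|h\|_\infty$.

To see both bounds in (4), write $K=\frac12(1+t)K_0(t)$, where $t=x^\top y$ and $K_0(t)=(\pi-\arccos t)/(2\pi)$. The operator with kernel $K_0$ is $A_d^{-1}$ times the square of the hemispherical transform. Its eigenvalues are $A_d/4$ for $\ell=0$, zero for even $\ell\ge2$, and

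$$
\frac{\pi^{d-2}\,\Gamma(\ell/2)^2}{A_d\,\Gamma((\ell+d)/2)^2}\asymp\ell^{-d}\qquad\text{for odd }\ell.
$$

By the Gegenbauer recurrence, multiplying a kernel by $t$ replaces each eigenvalue by a convex combination of its neighbors. This gives (4). By Cauchy–Schwarz, (4) implies $\|f\|_K^2\lesssim\|f\|\,\|f\|_{H^d}$.

Call $\zeta\in\mathbb C\setminus\{0\}$ *admissible* if $|\zeta+x|\ge(|\zeta|+x)/5$ for all $x\in[0,1/\tau]$. Positive numbers are admissible, as are conjugates of admissible numbers. For admissible $\zeta$,

$$
|\zeta a+b|\ge(|\zeta|a+b)/5\qquad\text{whenever }0\le b\le a/\tau. \tag{5}
$$

For $\lambda>0$, the resolvent is an average of iterates:

$$
\frac{\lambda}{\lambda+x}=\sum_{k\ge0}(1-\alpha)\alpha^k(1-\tau x)^k,\qquad\alpha=\frac1{1+\tau\lambda},\quad x\in[0,1/\tau]. \tag{6}
$$

The next lemma goes in the other direction. It uses the Stolz contour from the theory of Ritt operators. Contour integrals were applied to spectral algorithms by Li et al. (2024).

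**Lemma 1.** *For each $k\ge1$, there is a complex measure $\mathfrak m_k$ on the admissible numbers, with total variation bounded by an absolute constant, such that*

$$
(1-\tau x)^k=\int\frac{\zeta}{\zeta+x}\,d\mathfrak m_k(\zeta),\qquad x\in[0,1/\tau].
$$

*Proof.* Take the convex hull of $\{1\}\cup\{|w|\le1/2\}$, add the disc $|w-1|\le1/(4k)$, and let $\Gamma$ be the boundary of the union. For $t\in[0,1]$, the hull contains the disc with center $1-t$ and radius $t/2$. Hence $t\le2|w-1+t|$ and $|w-1|\le3|w-1+t|$ for $w\in\Gamma$, so $\zeta=(w-1)/\tau$ is admissible. Cauchy's formula gives the representation with

$$
d\mathfrak m_k=\frac{w^k\,dw}{2\pi i(w-1)}.
$$

The two circular arcs of $\Gamma$ contribute a bounded variation. On its two segments, $|w|^2\le1-|w-1|/2$, so they contribute at most $\int_{1/(4k)}^\infty e^{-kr/4}dr/r$. This integral does not depend on $k$. ∎

**Lemma 2.** *Let $0<r\le1$, let $\{\xi_\iota\}$ be a maximal $r$-separated set, and let $B_\iota=B(\xi_\iota,2r)$. Then*

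$$
\sum_\iota\sup_{B_\iota}|f|^2\lesssim r^{1-d}\big(\|f\|^2+r^d\|f\|_K^2\big).
$$

*In particular, $\|f\|_\infty^2\lesssim L^{d-1}\|f\|_{(L)}^2$.*

*Proof.* Let $h\in\Pi_q$ with $q\ge1/r$. The rescaled Sobolev inequality gives

$$
|h(x)|^2\lesssim\sum_{i\le d}q^{d-1-2i}\int_{B(x,1/q)}|\nabla^ih|^2.
$$

Apply it at a maximizer of $|h|$ in each $B_\iota$. The resulting caps have bounded overlap, so $\sum_\iota\sup_{B_\iota}|h|^2\lesssim q^{d-1}\|h\|^2$.

This handles the part of $f$ of degree at most $1/r$. Split the remainder into blocks with degrees in $(q/2,q]$, where $q=2/r,4/r,\dots$. By (4), each block contributes $\lesssim q^{-1/2}\|f\|_K$ to the $\ell^2$ norm of the suprema. These contributions sum to $\lesssim r^{1/2}\|f\|_K$. ∎

For an integer $q\ge1$ and a point $x_0$, define the peak polynomial

$$
\Psi_{q,x_0}(x)=\frac{\sum_{q/2\le\ell\le q}\sum_pY_{\ell,p}(x_0)Y_{\ell,p}(x)}{\sum_{q/2\le\ell\le q}\sum_pY_{\ell,p}(x_0)^2}.
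$$

It equals $1$ at $x_0$. By Cauchy–Schwarz and Bernstein's inequality,

$$
|\Psi_{q,x_0}|\le1,\qquad\|\Psi_{q,x_0}\|^2\asymp q^{1-d},\qquad\Psi_{q,x_0}\ge\tfrac12\ \text{ on }B(x_0,\tfrac1{2q}). \tag{7}
$$

The next lemma bounds the weight of a cap in the manner of Reimer (2000). It also estimates the aliasing error $\mathcal Ah=(\mathcal L_c-\mathcal L)h$.

**Lemma 3.** *Let $N\ge2L$ and $N'=\lfloor N/2\rfloor$. Every $f\in\mathcal H_K$ satisfies*

$$
\|f\|_c^2\lesssim\big(1+(N/L)^d\Delta_{L,N}\big)\big(\|f\|^2+N^{-d}\|f\|_K^2\big). \tag{8}
$$

*If the rule has degree $N$ and $h\in\Pi_{N'}$, then $\mathcal Ah\perp\Pi_{N'}$ and*

$$
\|\mathcal Ah\|_K\lesssim N^{-d/2}\|h\|,\qquad\|\mathcal Ah\|_c\lesssim N^{-d}\|h\|. \tag{9}
$$

*Proof.* By (7) and the definition of $\Delta_{L,N}$,

$$
\nu\big(B(x_0,\tfrac1{2N'})\big)\le4\|\Psi_{N',x_0}\|_c^2\lesssim N^{1-d}\big(1+(N/L)^d\Delta_{L,N}\big).
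$$

Lemma 2 with $r=1/(4N')$ now gives (8).

The reproducing property gives $\langle\mathcal Ah,\phi\rangle_K=-E_c(h\bar\phi)$. For a rule of degree $N$, this vanishes when $\phi\in\Pi_{N'}$. Thus $\mathcal Ah\perp\Pi_{N'}$, and (4) and (8) give $\|\mathcal Ah\|_c\lesssim N^{-d/2}\|\mathcal Ah\|_K$. Taking $\phi=\mathcal Ah$ and using $\|h\|_c=\|h\|$, we get $\|\mathcal Ah\|_K^2\le\|h\|\,\|\mathcal Ah\|_c$. These two inequalities imply (9). ∎

Our lower bounds use bump functions, as do lower bounds for cubature (Hesse, 2006).

**Lemma 4.** *Fix $n$ nodes and a degree $\ell$. Let $Y=\sqrt{A_d}\,Y_{\ell,p}$ with $p$ uniformly random, so that $\mathbb EY(x)^2=1$ for all $x$. There is a smooth function $\chi$ with values in $[0,1]$, equal to $1$ at every node, such that*

$$
\int\chi\,dx\le A_d/2,\qquad\mathbb E\|\chi Y\|_K^2\lesssim\max\big(1+\ell,\ n^{1/(d-1)}\big)^d.
$$

*Proof.* Let $r=c/\max(1+\ell,n^{1/(d-1)})$. Take a smooth partition of unity subordinate to the caps of Lemma 2, with $i$th derivatives $\lesssim r^{-i}$. Let $\chi$ be the sum of the members whose support contains a node. Its support has area $\lesssim nr^{d-1}$, which is at most $A_d/2$ for small $c$.

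By rotation invariance, $\mathbb E|\nabla^iY(x)|^2$ does not depend on $x$, and hence is $\lesssim(1+\ell)^{2i}$. Leibniz's rule gives $\mathbb E\|\chi Y\|_{H^d}^2\lesssim r^{-2d}$. Now use $\|f\|_K^2\lesssim\|f\|\|f\|_{H^d}$. ∎

## B The linearization of neural network training

*Proof of Theorem 1.* Write $\mathbf r(k)=\mathbf y-\mathbf u(k)$ and $\mathbf e(k)=\mathbf r(k)-\mathbf z(k)$. The definition of $M$ and duality give

$$
\|\boldsymbol\xi\|_{\mathbf P}\le\sqrt M\|\boldsymbol\xi\|_\infty,\qquad\|\mathbf P\boldsymbol\xi\|_1\le\sqrt M\|\boldsymbol\xi\|_{\mathbf P}.
$$

Since the signs $a_r$ are independent, $\mathbb E\|\mathbf u(0)\|_{\mathbf P}^2\le M\,\mathbb E|w_1|^2=Md\kappa^2$. Thus $\|\mathbf e(0)\|_{\mathbf P}\le\epsilon/2$ with probability at least $1-\delta/2$.

Intersections of two half-spaces in $\mathbb R^d$ have VC dimension $\mathcal O(d)$. By the VC inequality, with probability at least $1-\delta/2$, the fraction of the initial $w_r$ in every such set is within $C\sqrt{\log(2/\delta)/m}$ of its probability. We work on these two events.

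Suppose $\|\mathbf e(j)\|_{\mathbf P}\le\epsilon$ for all $j\le k$, where $k<T$. Step $j$ changes each preactivation $w_r^\top x+b_r$ by at most $\tau m^{-1/2}\|\mathbf P\mathbf r(j)\|_1$. Through step $k+1$, the total change is therefore at most $\varrho=S\sqrt{M/m}$.

Let $s_{r,j}(x)\in[0,1]$ be the difference quotient of ReLU between the preactivations at steps $j$ and $j+1$, taken to be the activation indicator if they coincide. The update is exactly

$$
\mathcal N_{j+1}(x)-\mathcal N_j(x)=\tau\sum_iK_j(x,x_i)(\mathbf P\mathbf r(j))_i,
$$

where

$$
K_j(x,y)=\frac{x^\top y+1}{2m}\sum_rs_{r,j}(x)\,\mathbb 1\{w_r(j)^\top y+b_r(j)\ge0\}.
$$

Unless $|w_r(0)^\top x|\le\varrho$ or $|w_r(0)^\top y|\le\varrho$, the $r$th summand equals $\mathbb 1\{w_r(0)^\top x\ge0,\ w_r(0)^\top y\ge0\}$. Each of the two slabs has probability at most $\varrho/\kappa$. Hence, for $j\le k$,

$$
\|K_j-K\|_\infty\le\beta:=C\big(\varrho/\kappa+\sqrt{\log(2/\delta)/m}\big).
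$$

The width assumption gives $M\beta S\le\epsilon/2$. The matrix $\mathbf I-\tau\mathbf H^\infty\mathbf P$ is a contraction for $\|\cdot\|_{\mathbf P}$, so

$$
\|\mathbf e(k+1)\|_{\mathbf P}\le\|\mathbf e(0)\|_{\mathbf P}+\tau M\beta\sum_{j\le k}\|\mathbf r(j)\|_{\mathbf P}\le\epsilon/2+M\beta S\le\epsilon.
$$

This completes the induction. ∎

For the loss (1), we can sum the same update at an arbitrary point $x$. Using $|K|\le1/2$ and $M=A_d$, we obtain, on the same events and for $k\le T$,

$$
|g-\mathcal N_k-z_k|(x)\le|\mathcal N_0(x)|+\eta T\sqrt M\epsilon+\sqrt M\beta S\le|\mathcal N_0(x)|+C(1+\eta T)\epsilon. \tag{10}
$$

## C The theory for the $L^2$-based loss function

We have $\langle\mathcal L_cf,\phi\rangle_K=\langle f,\phi\rangle_c$ and $\langle\mathcal Lf,\phi\rangle_K=\langle f,\phi\rangle$. The operator $\mathcal L_c$ is self-adjoint both on $\mathcal H_K$ and on $L^2(\nu)$. The spectra of $\mathcal L_c$ and $\mathcal L$ lie in $[0,A_d/2]\subset[0,1/(2\tau)]$.

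### C.1 The upper bound

*Proof of Theorem 2(a).* Normalize $\|g\|=1$, and write $\Delta=\Delta_{L,N}$, $Q=(L/N)^d+\Delta$, and $N'=\lfloor N/2\rfloor$. For $h\in\Pi_L$, we have $\|h\|_{(L)}\lesssim\|h\|$, and so $|\,\|h\|_c-\|h\|\,|\lesssim\Delta\|h\|$. It therefore suffices to show $\|z_k-v_k\|_c\lesssim Q$.

If $Q>1/2$, this follows from $\|z_k\|_c\le\|g\|_c$ and $\|g\|_c+\|v_k\|_c\lesssim1+\Delta$. Assume $Q\le1/2$. The definition of $\Delta$ gives

$$
\|h\|_{(L)}^2\le2\big(\|h\|_c^2+L^{-d}\|h\|_K^2\big),\qquad h\in\Pi_{N'}. \tag{11}
$$

By (4) and (8), with $\vartheta=CQL^{-d}$,

$$
\|f\|_c^2\le\vartheta\|f\|_K^2,\qquad f\perp\Pi_{N'}. \tag{12}
$$

Fix an admissible $\zeta$ and put

$$
u=\zeta(\zeta+\mathcal L)^{-1}g\in\Pi_L,\qquad e=\zeta(\zeta+\mathcal L_c)^{-1}g-u.
$$

By Lemma 1, it is enough to prove $\|e\|_c\lesssim Q$. By (4),

$$
\|u\|_c+\|u\|_{(L)}\lesssim\|u\|\lesssim\min(1,|\zeta|L^d). \tag{13}
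$$

The identity $(\zeta+\mathcal L_c)e=(\mathcal L-\mathcal L_c)u$ reads

$$
\zeta\langle e,\phi\rangle_K+\langle e,\phi\rangle_c=E_c(u\bar\phi),\qquad\phi\in\mathcal H_K. \tag{14}
$$

Split $e=e'+e''$ with $e'\in\Pi_{N'}$ and $e''\perp\Pi_{N'}$.

*Low frequencies.* Let $X^2=|\zeta|\|e'\|_K^2+\|e'\|_c^2$. By polarization, (11), and (13),

$$
|E_c(u\overline{e'})|\le\Delta\|u\|_{(L)}\|e'\|_{(L)}\lesssim\Delta\min(1,|\zeta|L^d)\max\big(1,(|\zeta|L^d)^{-1/2}\big)X\le\Delta X.
$$

Taking $\phi=e'$ in (14) and using (5) gives $X^2\lesssim\Delta X+\|e''\|_cX$. Hence

$$
\|e\|_c\le C_1(\Delta+\|e''\|_c). \tag{15}
$$

*High frequencies.* Taking $\phi=e''$ in (14) gives $\zeta\|e''\|_K^2=-\langle u+e,e''\rangle_c$. By (12),

$$
\|e''\|_c\le\frac{\vartheta}{|\zeta|}\big(\|u\|_c+\|e\|_c\big). \tag{16}
$$

Let $\lambda_*=2C_1\vartheta$. If $|\zeta|\ge\lambda_*$, then (13), (15), and (16) give $\|e\|_c\lesssim\Delta+\vartheta L^d\lesssim Q$.

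If $|\zeta|<\lambda_*$, then $|\zeta/(\zeta+x)|\le5\lambda_*/(\lambda_*+x)$ on $[0,1/\tau]$. The spectral theorem in $L^2(\nu)$ yields

$$
\|u+e\|_c\le5\|\lambda_*(\lambda_*+\mathcal L_c)^{-1}g\|_c\lesssim Q+\lambda_*L^d\lesssim Q,
$$

where we used the case $\zeta=\lambda_*$ and (13). Also $\|u\|_c\lesssim\lambda_*L^d\lesssim Q$. Thus $\|e\|_c\lesssim Q$ in both cases. ∎

### C.2 The lower bound

For $\lambda>0$, let $J(f)=\|g-f\|_c^2+\lambda\|f\|_K^2$. Its minimizer is $\mathcal L_c(\lambda+\mathcal L_c)^{-1}g$, and

$$
\min J=\langle g,\lambda(\lambda+\mathcal L_c)^{-1}g\rangle_c. \tag{17}
$$

*Proof of Theorem 2(b).* Let $\sigma=\min(1,L^dn^{-d/(d-1)})$ and $\lambda=\mu_L$. Take $g=Y$ and $\chi$ from Lemma 4 with $\ell=L$. Since $\chi=1$ at the nodes,

$$
J(g/2+t\chi g)=(\tfrac12-t)^2\|g\|_c^2+\tfrac14\|g\|^2+t\int\chi g^2dx+t^2\lambda\|\chi g\|_K^2.
$$

For $t>0$, its expectation is at most $A_d/2-tA_d/2+Ct^2/\sigma$. Optimizing over $t$ gives

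$$
\mathbb E\min J\le A_d/2-c\sigma. \tag{18}
$$

The training error $\|z_k\|_c^2=\langle g,(I-\tau\mathcal L_c)^{2k}g\rangle_c$ involves only even powers, so we bound the resolvent from below by an even series. Let $\alpha$ be as in (6), let $w_0=1-\tau\mu_L\ge1/2$, and define

$$
q(y)=\frac{3y}{2w_0}-\frac{y^2}{2w_0^3},\qquad F(y)=\frac{(1-\alpha)(1+\alpha q(y))}{1-\alpha^2y}=\sum_{k\ge0}F_ky^k.
$$

Then $\sum_k|F_k|\le8$. For $w=tw_0\ge0$, we have $w-q(w^2)=\frac12w_0\,t(t-1)^2(t+2)\ge0$. So, for $w=1-\tau x\in[0,1]$,

$$
F(w^2)\le\frac{1-\alpha}{1-\alpha w}=\frac{\lambda}{\lambda+x},
$$

with equality at $x=\mu_L$. By (17) and (18),

$$
\sum_kF_k\,\mathbb E\|z_k\|_c^2\le\frac{A_d}2-c\sigma,\qquad\text{whereas}\qquad\sum_kF_k\,\mathbb E\|v_k\|^2=\frac{A_d}2.
$$

Hence $|\,\|z_k\|_c^2-\|v_k\|^2|\gtrsim\sigma\|g\|^2$ for some $k$ and some realization of $g$. The left side is at most $\mathcal E_L(2+\mathcal E_L)\|g\|^2$, which proves the claim. ∎

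*Proof of Corollary 1.* Part (a) follows from Theorem 2 and Tchakaloff's rules.

For (b), normalize $\|g\|=1$. In Appendix C.1, we have $e=-(\zeta+\mathcal L_c)^{-1}\mathcal Au$, so (9) and (13) give $\|e\|_K\lesssim N^{-d/2}L^d$. By Lemma 1, $f=z_k-v_k$ obeys the same bound. Split $f=f'+f''$ with $f'\in\Pi_{N'}$ and $f''\perp\Pi_{N'}$. Since $\|f'\|=\|f'\|_c$, (8) gives

$$
\|f\|\le\|f\|_c+\|f''\|_c+\|f''\|\lesssim\|f\|_c+N^{-d/2}\|f\|_K\lesssim(L/N)^d.
$$

Finally, $\mathbb E\|\mathcal N_0\|^2=A_d\kappa^2/2$, so $\|\mathcal N_0\|\le\epsilon$ with probability at least $1-\delta$. Apply (10). ∎

### C.3 The characterization

*Proof of Theorem 3.* Theorem 2(a) shows that (c) implies (a).

*(a) implies (b).* Let $\lambda=L^{-d}$. All $o(1)$ terms below are uniform in $g\in\Pi_L$.

The sequence $\langle g,(I-\tau\mathcal L_c)^jg\rangle_c$ is nonnegative and nonincreasing in $j$, and it equals $\|z_k\|_c^2$ at $j=2k$. In its average with the weights (6), replace each odd $j$ by $j-1$. This changes the average by at most $(1-\alpha)\|g\|_c^2=o(1)\|g\|^2$. The same holds for $\langle g,(I-\tau\mathcal L)^jg\rangle$. Thus (a) and (17) give

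$$
\min J=\langle g,\lambda(\lambda+\mathcal L)^{-1}g\rangle+o(1)\|g\|^2. \tag{19}
$$

Fix $x_0$ and take $\Psi=\Psi_{L,x_0}$, $f_*=\mathcal L\Psi/\lambda$, and $g=\Psi+f_*$. Then $\lambda(\lambda+\mathcal L)^{-1}g=\Psi$. Since $\Psi$ has no degrees below $L/2$, we have $\|g\|^2\lesssim L^{1-d}$. The case $k=0$ of (a) gives $\|\Psi\|_c=(1+o(1))\|\Psi\|$. Together with (19), this yields

$$
J(f_*)=\|\Psi\|_c^2+\langle\Psi,f_*\rangle=\min J+o(L^{1-d}).
$$

For real $\phi\in\mathcal H_K$ and $t\in\mathbb R$,

$$
J(f_*+t\phi)=J(f_*)+2tE_c(\Psi\phi)+t^2\big(\|\phi\|_c^2+\lambda\|\phi\|_K^2\big).
$$

Minimizing over $t$ shows that

$$
|E_c(\Psi\phi)|^2\le o(L^{1-d})\big(\|\phi\|_c^2+\lambda\|\phi\|_K^2\big).
$$

Let $\chi$ be smooth, with values in $[0,1]$, supported in $B(x_0,1/(2L))$, and with $|\nabla^i\chi|=\mathcal O(L^i)$ for $i\le d$. Take $\phi=\chi/\Psi$, extended by zero. By (7), $|\phi|\le4|\Psi|$ and $|\nabla^i\phi|=\mathcal O(L^i)$. Hence $\|\phi\|_c^2+\lambda\|\phi\|_K^2=\mathcal O(L^{1-d})$, and $E_c(\chi)=o(L^{1-d})$ uniformly in $x_0$.

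For fixed $\varepsilon\in(0,1)$, the indicator of $B(x_0,\theta/L)$ lies between two such functions, which agree with it outside the shell with radii $(1\pm\varepsilon)\theta/L$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves (b).

*(b) implies (c).* Fix an integer $q\ge1$ and $\theta\le1/(4q)$, and put $r=\theta/L$. Consider the measure

$$
d\pi(x,y)=\frac{\mathbb 1\{\operatorname{dist}(x,y)\le r\}}{|B(y,r)|}\,dx\,d\nu(y).
$$

Its second marginal is $\nu$. By (b), its first marginal has density $1+o(1)$, uniformly in $x$.

Let $h\in\Pi_{qL}$. Then $|\nabla h|^2$ is the sum of the squares of the polynomials $(x_i\partial_j-x_j\partial_i)h\in\Pi_{qL}$, $i<j$. Applying Lemma 2 to these polynomials gives

$$
\int|h(x)-h(y)|^2d\pi\lesssim r^{d+1}\sum_\iota\sup_{B_\iota}|\nabla h|^2\lesssim r^2\|\nabla h\|^2\lesssim(q\theta)^2\|h\|^2.
$$

The triangle inequality in $L^2(\pi)$ now gives $\Delta_{L,2qL}\lesssim q\theta+o(1)$. The upper limit of the quantity in (c) is therefore $\lesssim q^{-d}+q\theta$. Let $\theta\to0$ and then $q\to\infty$. ∎

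*Proof of Corollary 2.* The preceding implication needs (b) only for countably many $\theta$. By passing to almost surely convergent subsequences, Theorem 3 also holds for convergence in probability. Constants in this proof may depend on $p$.

Suppose $n/(L^{d-1}\log L)\to\infty$, and fix $\theta$ and $\varepsilon\in(0,1/2)$. For a cap $B$, Bernstein's concentration inequality gives

$$
\mathbb P\Big(\Big|\frac1n\sum_i\frac{\mathbb 1_B(x_i)}{p(x_i)}-|B|\Big|>\varepsilon|B|\Big)\le2e^{-c\varepsilon^2n|B|}.
$$

Every cap of radius $\theta/L$ lies between two caps of radii $(1\pm\varepsilon)\theta/L$ centered on an $\varepsilon\theta/L$-net. This net has $\mathcal O(L^{d-1})$ points. A union bound, together with $n^{-1}\sum_i1/p(x_i)\to A_d$, proves (b).

Conversely, suppose $n\le C_0L^{d-1}\log L$ along a subsequence. For small fixed $\theta$ and large $L$, each cap of radius $\theta/L$ is empty with probability at least $L^{-(d-1)/2}$. There are $\gtrsim L^{d-1}$ disjoint such caps, and the events that they are empty are pairwise negatively correlated. By Chebyshev's inequality, one of them is empty with probability tending to $1$. So (b) fails. ∎

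## D The theory for the Sobolev-norm loss function

Assume that the rule has degree $N\ge\Lambda+L$. Let $\Omega$ act on $\Pi_\Lambda$ by multiplying degree $\ell$ by $\omega_\ell$. For a function $f$ on the nodes, put

$$
\hat f=\sum_{\ell\le\Lambda}\sum_p\langle f,Y_{\ell,p}\rangle_c\,Y_{\ell,p}.
$$

Then $\|f\|_{\mathbf P}=\|\Omega^{1/2}\hat f\|$, and $\hat f=f$ for $f\in\Pi_L$. Define $G$ on $\Pi_\Lambda$ by $Gh=\widehat{\mathcal L_ch}$, so that $\langle Gh,h'\rangle=\langle\mathcal L_ch,\mathcal L_ch'\rangle_K$.

The vector $\mathbf H^\infty\mathbf Pf$ consists of the values of $\mathcal L_c\Omega\hat f$ at the nodes. Hence $\hat{\mathbf z}(k)=(I-\tau G\Omega)^kg$, and $G\Omega$ has the same nonzero eigenvalues as $\mathbf H^\infty\mathbf P$. In particular, $0\le G\le\tau^{-1}\Omega^{-1}$, and

$$
\mathcal E^\omega=\sup_k\Big\|\Omega^{1/2}\big[(I-\tau G\Omega)^k-(I-\tau\mathcal L\Omega)^k\big]\Omega^{-1/2}\Big\|_{\Pi_L\to\Pi_\Lambda}.
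$$

By Lemma 3, $\langle Gh,h\rangle\ge\langle\mathcal Lh,h\rangle$ when $h$ has degree at most $\min(\Lambda,N/2)$. Thus $\rho_\ell\le1/\tau$ for all such degrees.

For admissible $\zeta$, put $D=\zeta\Omega^{-1}+\mathcal L$ and define, on $\Pi_L$,

$$
V_\zeta=\zeta\,\Omega^{-1/2}\big[(\zeta\Omega^{-1}+G)^{-1}-D^{-1}\big]\Omega^{-1/2}.
$$

This is the operator in the formula for $\mathcal E^\omega$ with $(1-\tau x)^k$ replaced by $\zeta/(\zeta+x)$. Therefore (6) and Lemma 1 give

$$
\sup_{\lambda>0}\|V_\lambda\|\le\mathcal E^\omega\lesssim\sup_{\zeta\text{ admissible}}\|V_\zeta\|. \tag{20}
$$

We write $W=\Omega^{-1/2}D^{-1}$. It multiplies degree $j$ by $\sqrt{\omega_j}/(\zeta+\rho_j)$.

### D.1 The upper bounds

*Proof of Theorem 4(a).* Since $N\ge2\Lambda$, Lemma 3 gives $G=\mathcal L+R$, where

$$
\langle Rh,h'\rangle=\langle\mathcal Ah,\mathcal Ah'\rangle_K,\qquad\|R\|\lesssim N^{-d}.
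$$

By (5), $|\langle(D+R)h,h\rangle|\ge\langle\mathcal Lh,h\rangle/5$, so $\|(D+R)^{-1}\|\lesssim\Lambda^d$. Applying the resolvent identity twice gives

$$
V_\zeta=-\zeta W\Theta W,\qquad\Theta=R-R(D+R)^{-1}R,\qquad\|\Theta-R\|\lesssim\Lambda^dN^{-2d}. \tag{21}
$$

Thus $\|\Theta\|\lesssim N^{-d}$, and

$$
\|V_\zeta\|\lesssim N^{-d}\max_{j\le\Lambda,\ \ell\le L}\frac{|\zeta|\sqrt{\omega_j\omega_\ell}}{(|\zeta|+\rho_j)(|\zeta|+\rho_\ell)}\le\Xi N^{-d}.
$$

The claim follows from (20). ∎

*Proof of Theorem 4(c).* Take unit vectors $f\in\Pi_L$ and $\phi\in\Pi_\Lambda$, and put

$$
u=Wf\in\Pi_L,\qquad h=(\bar\zeta\Omega^{-1}+G)^{-1}\Omega^{-1/2}\phi.
$$

Since $(G-\mathcal L)u=\widehat{\mathcal Au}$, the resolvent identity gives

$$
\langle V_\zeta f,\phi\rangle=-\zeta\langle\mathcal Au,h\rangle_c=-\zeta\langle\mathcal Au,\mathcal L_ch\rangle_K. \tag{22}
$$

By (5), $|\zeta|\|\Omega^{-1/2}h\|^2+\|\mathcal L_ch\|_K^2\le5\|\Omega^{-1/2}h\|$. Using also $|\zeta|+\rho_\ell\ge\sqrt{|\zeta|\rho_\ell}$, we obtain

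$$
\|\Omega^{-1/2}h\|\le5|\zeta|^{-1},\qquad\|\mathcal L_ch\|_K\le5|\zeta|^{-1/2},\qquad\|u\|\lesssim L^{d/2}|\zeta|^{-1/2}. \tag{23}
$$

The second expression in (22), with (9) and (23), gives $\|V_\zeta\|\lesssim(L/N)^{d/2}$.

Now let $\omega_\ell=(1+\ell)^{2s}$ with $s\le d/2$. By (8), $\|h\|_c\lesssim\|h\|$. By (9), the first expression in (22) is then $\lesssim|\zeta|N^{-d}\|u\|\|h\|$ in absolute value. Split $h=h'+h''$ with $h'\in\Pi_L$ and $h''\perp\Pi_L$.

By exactness, the $\Pi_L$ component of $\mathcal L_ch$ is $\mathcal Lh'$. Hence $\|h'\|\lesssim L^{d/2}\|\mathcal L_ch\|_K$, and (23) gives $|\zeta|\|u\|\|h'\|\lesssim L^d$.

For $h''$, (23) gives $|\zeta|\|h''\|\lesssim\max(L^s,\Lambda^s)$. We also have $\|u\|\lesssim\max_{\ell\le L}\sqrt{\omega_\ell}/\rho_\ell\lesssim L^{d-s}$. Altogether,

$$
\|V_\zeta\|\lesssim(L/N)^d(\Lambda/L)^{\max(0,s)}.
$$

By the computation in the proof of Corollary 3, this is comparable to $\Xi N^{-d}$. ∎

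### D.2 A nonuniform rule that attains the bound

We blend a coarse rule and a fine rule with an oscillating weight, chosen to couple two prescribed frequencies.

**Lemma 5.** *Let $j,\ell\le\Lambda\le N/2$, and let $Z_q$ denote the unit-norm zonal harmonic of degree $q$ about the first coordinate axis. There is a rule of degree $N$ with $\lesssim N^{d-1}$ nodes for which $|\langle RZ_\ell,Z_j\rangle|\gtrsim N^{-d}$.*

*Proof.* By symmetry, assume $j\ge\ell$. Let $\psi$ be the Chebyshev polynomial of degree $j-\ell$ in the first coordinate, so that $|\psi|\le1$.

The $Z_q$ are orthonormal Gegenbauer polynomials in that coordinate. Choose their leading coefficients $k_q$ positive. Their recurrence gives

$$
\Big(\frac{2k_{q-1}}{k_q}\Big)^2=\frac{4q(q+d-3)}{(2q+d-2)(2q+d-4)}=1+\mathcal O(q^{-2}),\qquad q\ge2,
$$

so $k_q\asymp2^q$. For $j>\ell$, comparing leading coefficients gives $\langle\psi Z_\ell,Z_j\rangle=2^{j-\ell-1}k_\ell/k_j$. For $j=\ell$, the inner product is $1$. In both cases,

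$$
\langle\psi Z_\ell,Z_j\rangle\gtrsim1. \tag{24}
$$

Take Tchakaloff rules of degrees $2N$ and $C_1N$, where $C_1\ge2$ is an integer chosen below. Apply independent Haar-distributed orthogonal maps to them. Call the results $\nu_0$ and $\nu_1$, with aliasing operators $\mathcal A_0$ and $\mathcal A_1$. Then $\mathbb E\mathcal A_ih=0$, because $\mathbb E\nu_i$ is the surface measure. By Schur's lemma, for polynomials $h$ and $h'$,

$$
\mathbb E\langle\mathcal A_ih,\mathcal A_ih'\rangle_K=\sum_q\beta_{i,q}\langle h_q,h'_q\rangle.
$$

Here $\beta_{i,q}=A_d^{-1}\mathbb E\|\mathcal A_iY\|_K^2$, with $Y$ the random harmonic of degree $q$ from Lemma 4.

Let $q\le\Lambda$. By (9), $\beta_{1,q}\lesssim(C_1N)^{-d}$. With $\chi$ from Lemma 4 for the nodes of $\nu_0$,

$$
\mathbb E_Y\langle\mathcal A_0Y,\chi Y\rangle_K=A_d-\int\chi\,dx\ge A_d/2.
$$

Cauchy–Schwarz then gives $\beta_{0,q}\gtrsim N^{-d}$. Fix $C_1$ so large that $\beta_{0,q}-\beta_{1,q}\gtrsim N^{-d}$ for all $q\le\Lambda$.

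Now let $\varphi_\pm=(1\pm\psi)/2$ and

$$
\nu^\pm=\varphi_\pm\nu_0+\varphi_\mp\nu_1.
$$

These measures are nonnegative. They integrate $\Pi_N$ exactly, because $\varphi_\pm\Pi_N\subset\Pi_{2N}$. After discarding nodes of zero weight, they are rules of degree $N$ with $\lesssim N^{d-1}$ nodes.

Their aliasing operators are $\mathcal A^\pm h=\mathcal A_0(\varphi_\pm h)+\mathcal A_1(\varphi_\mp h)$. Let $R^\pm$ be the corresponding operators $R$. The cross terms between $\mathcal A_0$ and $\mathcal A_1$ have mean zero, and the terms even in $\psi$ cancel in the difference of the two signs. Therefore

$$
\mathbb E\langle(R^+-R^-)Z_\ell,Z_j\rangle=\tfrac12\big(\beta_{0,j}-\beta_{1,j}+\beta_{0,\ell}-\beta_{1,\ell}\big)\langle\psi Z_\ell,Z_j\rangle.
$$

By (24), this is $\gtrsim N^{-d}$. Some realization and some sign give the required rule. ∎

*Proof of Theorem 4(b).* Let $(j,\ell)$ attain the maximum that defines $\Xi$. Take the rule of Lemma 5 with degree $N_0=C_0N$, where $C_0\ge2$ is an integer. By (21), applied with $N_0$,

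$$
|\langle\Theta Z_\ell,Z_j\rangle|\ge N_0^{-d}\big(c-C(\Lambda/N_0)^d\big).
$$

For a large enough $C_0$ depending only on $d$, this is $\gtrsim N^{-d}$. Taking $\zeta=\lambda=\rho_j+\rho_\ell$ in (20) and (21), we conclude that

$$
\mathcal E^\omega\ge|\langle V_\lambda Z_\ell,Z_j\rangle|=\frac{\lambda\sqrt{\omega_j\omega_\ell}}{(\lambda+\rho_j)(\lambda+\rho_\ell)}\,|\langle\Theta Z_\ell,Z_j\rangle|\gtrsim\Xi N^{-d}.\qquad∎
$$

*Proof of Corollary 3.* Let $a=1+\max(j,\ell)$ and $b=1+\min(j,\ell)$. Since $\rho_q\asymp(1+q)^{2s-d}$,

$$
\frac{\sqrt{\omega_j\omega_\ell}}{\rho_j+\rho_\ell}=\frac1{\sqrt{\mu_j\mu_\ell}}\,\frac{\sqrt{\rho_j\rho_\ell}}{\rho_j+\rho_\ell}\asymp a^{d/2-|s-d/2|}\,b^{d/2+|s-d/2|}.
$$

Here $b\le1+L$ and $b\le a\le1+\Lambda$. If $0\le s\le d$, the last expression is largest at $(a,b)=(1+\Lambda,1+L)$. Otherwise, it is largest at $a=b=1+L$. Hence

$$
\Xi\asymp L^d(\Lambda/L)^{\max(0,\,\min(s,\,d-s))},
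$$

and parts (a) and (b) of Theorem 4 complete the proof. ∎
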